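\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\Hz}{H^2_{(0)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of Global Convergence of DGM and PINN Algorithms for Semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Deep Galerkin Method (DGM) and Physics-Informed Neural Networks (PINNs) approximate the solution of a PDE by running gradient descent on the squared residual of a neural network. For a nonlinear PDE this objective need not be convex, even at infinite width. Sirignano, Spiliopoulos and Cohen recently proved that, for a class of semilinear elliptic PDEs, training nevertheless recovers the solution as the width and the training time tend to infinity. We give a short proof of their theorem under the same assumptions. The long-time analysis reduces to one compactness argument along one sequence of times, at which the gradient is $o(t^{-1/2})$. The large-width analysis reduces to the law of large numbers for an operator that does not involve the PDE. The proof also improves the convergence from $H^1$ to $H^2$, and allows width and time to tend to infinity jointly.
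\end{abstract}

\section{Introduction}

In the Deep Galerkin Method (DGM, \cite{DGM}) and in Physics-Informed Neural Networks (PINNs, \cite{PINNs}), a neural network is substituted into a PDE and its parameters are adjusted by gradient descent to reduce the residual. The basic theoretical question is whether this non-convex optimization finds the solution.

We study the question for the Dirichlet problem
\begin{equation}\label{PDE}
\cL u+f(u,\nabla u)=g \quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\R^n$ and $\cL u=-\sum_{i,j}\partial_i(a_{ij}\partial_ju)+\sum_i a_i\partial_iu+a_0u$ is uniformly elliptic. The network of width $N$ is
\begin{equation}\label{Network}
Q^N(x)=\eta(x)N^{-\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+b^i),\qquad \tfrac12<\beta<1,
\end{equation}
where the fixed factor $\eta$ enforces the boundary condition. For a function $q$, define the residual and the objective function by
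\[
R(q)=\cL q+f(q,\nabla q)-g,\qquad J(q)=\frac12\int_\Omega R(q)^2\,d\mu,
\]
with $\mu$ the normalized Lebesgue measure on $\Omega$. The parameters $\theta^i=(c^i,w^i,b^i)$ are initialized at random and follow clipped gradient descent for $J(Q^N)$.

Approximation theory \cite{Hornik,QPDE} provides networks with small residual, but does not say that training reaches them. For linear PDEs, Jiang, Sirignano and Cohen \cite{JSC} proved that it does in the neural tangent kernel regime of \cite{NTK}, and Riedl, Sirignano and Spiliopoulos \cite{RSS} treated regularized Newton and Gauss--Newton methods. Both proofs expand the residual in the eigenfunctions of a fixed operator. For nonlinear PDEs that operator changes during training. Zhao and Luo \cite{ZL} obtained convergence to critical points for random feature models. Global convergence for \eqref{PDE} is the theorem of Sirignano, Spiliopoulos and Cohen \cite{SSC}, and theirs is the only earlier proof known to us.

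The main obstacle is the absence of a spectral gap: a small gradient only forces the residual to be small in the weak topology. In \cite{SSC} this is overcome in stages. The dissipation of the infinite-width network $Q(t)$ is shown to be uniformly continuous in time, so that it tends to zero by Barbalat's lemma. Continuity estimates for the solution-dependent kernel then give weak convergence of the residual, followed by $Q(t)\to u$ in $H^1$. Finally a second Lyapunov function, built from approximations of $u$ in parameter space, gives $J(Q(t))\to0$.

We prove $J(Q(t))\to0$ first. Since $J(Q(t))$ is monotone, one sequence of times is enough, and we are free to choose it. The choice is dictated by the identity
\begin{equation}\label{Key}
2J(q)=J'(q)q+\big\langle R(q),\,R(q)-D_qq\big\rangle,
\end{equation}
where $D_q$ is the linearization of $R$ at $q$. The second derivatives cancel in $R(q)-D_qq$, so weak convergence of the residual suffices to remove the last term. The term $J'(Q(t))Q(t)$ is at most $C\sqrt t\,G(t)$ in absolute value, where $G(t)$ is the norm of the gradient in parameter space. As $G^2$ is integrable and $1/t$ is not, $\sqrt t\,G(t)$ tends to zero along some sequence. Thus Barbalat's lemma, the kernel estimates and the second Lyapunov function are not needed.

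The passage to infinite width also becomes short when the limit equation is written as $\dot Q=-\alpha KJ'(Q)$. The operator $K$ depends neither on time nor on the PDE, and its empirical version converges in operator norm. Monotonicity of the objective supplies the only bound on the residual that we need. This replaces the covering arguments and pointwise residual estimates of \cite[Section 6]{SSC}.

Several ideas are borrowed. From \cite{SSC} we take the $H^2$ bound, the use of density and surjectivity to identify weak limits of the residual, and the use of monotonicity at finite width. A cancellation like that in \eqref{Key}, with $Q-u$ in place of $q$, appears in their Lyapunov computation. The density lemma is from \cite{QPDE}. The $\sqrt t$ bound on the length of a gradient flow is classical. Our times form a Cerami sequence \cite{Cerami,Schechter} in parameter space, and testing the derivative against the sequence itself is a familiar device of critical point theory. What we add is the observation that this device settles the training problem directly. No result of \cite{SSC} is assumed.

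Section \ref{S:Main} lists the hypotheses and the results, and Section \ref{S:GD} sets up the training equations. Section \ref{S:Fixed} contains the compactness argument, which Section \ref{S:Time} applies to the limit $t\to\infty$. Section \ref{S:Width} treats $N\to\infty$, and Section \ref{S:Finite} combines the two limits.

\section{Assumptions and Main Results}\label{S:Main}

We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the inner product and norm of $L^2=L^2(\mu)$, and set
\[
\Hz=H^2\cap H^1_0,\qquad X=\{h\in C^2(\overline\Omega):h|_{\partial\Omega}=0\}.
\]
The space $X$ carries the $C^2$ norm and embeds continuously in $\Hz$. With the abbreviation $Zq=(q,\nabla q)$, the linearized operator is
\[
D_qh=\cL h+\nabla f(Zq)\cdot Zh .
\]
Constants $C$ are deterministic and independent of $N$ and $t$.

\subsection{Main Assumptions}

The following hypotheses are in force throughout.

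\begin{assumption}\label{A:PDE}
The domain $\Omega$ is bounded with smooth boundary. The operator $\cL$ is uniformly elliptic with coefficients in $C^\infty(\overline\Omega)$, and $0$ is not one of its Dirichlet eigenvalues. The functions $g$, $f$, $\nabla f$ and $\nabla^2f$ are bounded.
\end{assumption}

\begin{assumption}\label{A:Unique}
Problem \eqref{PDE} has exactly one weak solution $u\in H^1_0$.
\end{assumption}

\begin{assumption}\label{A:Onto}
For every $q\in H^1_0$, the operator $D_q:\Hz\to L^2$ is onto.
\end{assumption}

\begin{assumption}\label{A:Net}
The activation $\sigma\in C^3_b(\R)$ is not constant. The function $\eta\in C^3(\overline\Omega)$ is positive in $\Omega$, and vanishes on $\partial\Omega$ with nonzero normal derivative. The initial parameters $\theta^1_0,\theta^2_0,\dots$ are independent copies of $\Theta=(c,w,b)\sim\mu_0$. Here $c$ is bounded, centered and independent of $(w,b)$, all moments of $w$ are finite, and $(w,b)$ has full support in $\R^{n+1}$.
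\end{assumption}

\begin{assumption}\label{A:Clip}
For some $\gamma\in(0,1-\beta)$, the clipping functions $\phi^N\in C^2_b(\R)$ satisfy $|\phi^N|\le2N^\gamma$, $0\le(\phi^N)'\le1$, and $\phi^N(s)=s$ for $|s|\le N^\gamma$.
\end{assumption}

These are the hypotheses of \cite{SSC}, except that we keep only the injectivity of their coercive $\cL$ and the non-constancy of their discriminatory $\sigma$. We read their condition that $\sigma$ and three of its derivatives be bounded in the usual sense, $\sigma\in C^3_b$.

\subsection{Summary of Main Results}

For $\theta=(c,w,b)\in\R^{n+2}$, let
\[
\psi(\theta)=\nabla_\theta\big[\eta(x)\,c\,\sigma(w\cdot x+b)\big]\in X^{n+2}.
\]
Its first component is $\psi_1(\theta)=\eta(x)\sigma(w\cdot x+b)$. Given the learning rate constant $\alpha>0$, the limit equation of \cite{SSC} is
\begin{equation}\label{LimitKernel}
\partial_tQ(t,x)=-\alpha\int_\Omega U_{Q(t)}(x,y)\,R(Q(t))(y)\,\mu(dy),\qquad Q(0)=0,
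\end{equation}
where $U_q(x,y)=\E\big[\psi(\Theta)(x)\cdot (D_q\psi(\Theta))(y)\big]$. Lemma \ref{L:Flow} shows that it has a unique global solution. Theorem \ref{T:Time} is the global convergence result,
\[
\lim_{t\to\infty}J(Q(t))=0,\qquad\lim_{t\to\infty}\norm{Q(t)-u}_{H^2}=0 .
\]
Theorem \ref{T:Width} shows that the trained network $Q^N(t)$ converges almost surely to $Q(t)$ in $C^2(\overline\Omega)$, uniformly on bounded time intervals. Theorem \ref{T:Finite} shows that, as $\min(N,t)\to\infty$,
\[
\E\big[J(Q^N(t))\big]\to0,\qquad \norm{Q^N(t)-u}_{H^2}\to0\quad\text{almost surely}.
\]
Together these contain all the main results of \cite{SSC}, namely Theorems 5.10--5.12, 6.5 and 7.1 there.

Besides textbook facts on Sobolev spaces and ODEs, we use the following classical results.
\begin{itemize}
\item[(E)] Under Assumption \ref{A:PDE}, $\cL:\Hz\to L^2$ is an isomorphism, and $\cL^{-1}$ maps $C^\infty(\overline\Omega)$ into itself \cite[Theorems 8.6, 8.12 and 8.13]{GT}.
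\item[(H)] If $\sigma\in C^2(\R)$ is bounded and not constant, every function in $C^2(\R^n)$ can be approximated in the $C^2$ norm on any compact set by linear combinations of the functions $\sigma(w\cdot x+b)$ \cite[Theorem 3]{Hornik}.
\item[(M)] The strong law of large numbers holds for i.i.d.\ Bochner integrable variables in a separable Banach space (Mourier; see \cite[Corollary 7.10]{LT}).
\item[(MZ)] For $p\ge2$ and centered i.i.d.\ real variables, $\E|Y_1+\dots+Y_N|^p\le C_pN^{p/2}\,\E|Y_1|^p$ (Marcinkiewicz--Zygmund; see \cite[Section 3.8]{Gut}).
\end{itemize}

\section{Gradient Descent Algorithm and its Limit Equation}\label{S:GD}

For $q,h\in\Hz$, put $J'(q)h=\langle R(q),D_qh\rangle$. Along any $C^1$ curve in $X$ the chain rule gives $\frac{d}{dt}J(q(t))=J'(q(t))\dot q(t)$. Regarded as an element of the dual space $X^*$, the derivative satisfies
\begin{equation}\label{Lip}
\begin{aligned}
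\norm{J'(q)}_{X^*}&\le C\norm{R(q)},\\
\norm{J'(q)-J'(\tilde q)}_{X^*}&\le C\big(1+\norm{R(\tilde q)}\big)\norm{q-\tilde q}_{H^2}.
\end{aligned}
\end{equation}
The first bound holds because $\norm{D_qh}\le C\norm{h}_{H^2}$. For the second, write
\[
J'(q)h-J'(\tilde q)h=\langle R(q)-R(\tilde q),D_qh\rangle+\langle R(\tilde q),(D_q-D_{\tilde q})h\rangle .
\]
Since $f$ and $\nabla f$ are Lipschitz, we have $\norm{R(q)-R(\tilde q)}\le C\norm{q-\tilde q}_{H^2}$ and $\norm{(D_q-D_{\tilde q})h}\le C\norm{q-\tilde q}_{H^1}\norm{h}_X$, which gives the bound.

The training algorithm of \cite{SSC} is
\begin{equation}\label{GD}
\frac{d\theta^i_t}{dt}=-\alpha N^{\beta-1}\phi^N\big(N^\beta\nabla_{\theta^i}J(Q^N)\big),\qquad i=1,\dots,N,
\end{equation}
with $\phi^N$ acting on each coordinate. The right side is bounded and continuous in the parameters, so global solutions exist. Our arguments apply to any of them, chosen measurably when expectations are taken. Let $Q^N(t)$ be the network \eqref{Network} with parameters $\theta^i_t$, and let $\ell^N_t=J'(Q^N(t))$. The argument of $\phi^N$ in \eqref{GD} has coordinates $\ell^N_t\psi_j(\theta^i_t)$. Hence, in $X$,
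\begin{equation}\label{Prelimit}
\dot Q^N(t)=-\frac\alpha N\sum_{i=1}^N\sum_{j=1}^{n+2}\phi^N\big(\ell^N_t\psi_j(\theta^i_t)\big)\,\psi_j(\theta^i_t).
\end{equation}
Applying $\ell^N_t$ and using $s\phi^N(s)\ge0$, we obtain
\begin{equation}\label{Mono}
\frac{d}{dt}J(Q^N(t))\le0 .
\end{equation}

We next rewrite the limit equation. The maps $\psi_j:\R^{n+2}\to X$ are continuous, and
\[
m(\theta):=\sum_j\norm{\psi_j(\theta)}_X\le C(1+|c|)(1+|w|)^2 .
\]
Define bounded linear operators from $X^*$ to $X$ by
\[
\kappa(\theta)\ell=\sum_j\big(\ell\psi_j(\theta)\big)\psi_j(\theta),\qquad K=\E\,\kappa(\Theta).
\]
The map $\kappa$ is continuous in operator norm and $\norm{\kappa(\theta)}_{\rm op}\le m(\theta)^2$, so $K$ exists as a Bochner integral. By Fubini's theorem, \eqref{LimitKernel} is the equation
\begin{equation}\label{Limit}
\dot Q=-\alpha KJ'(Q),\qquad Q(0)=0 .
\end{equation}
Finally, the gradient in parameter space is the function $\xi_q(\theta)=J'(q)\psi(\theta)\in\R^{n+2}$. By the definition of $K$,
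\begin{equation}\label{Gram}
J'(q)\big[KJ'(\tilde q)\big]=\langle\xi_q,\xi_{\tilde q}\rangle_{L^2(\mu_0)}.
\end{equation}

\begin{lemma}\label{L:Flow}
For every $T>0$, equation \eqref{Limit} has a unique solution in $C([0,T];\Hz)$. It belongs to $C^1([0,T];X)$ and satisfies
\begin{equation}\label{Energy}
\frac{d}{dt}J(Q(t))=-\alpha G(t)^2,\qquad\text{where } G(t)=\norm{\xi_{Q(t)}}_{L^2(\mu_0)}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Lip}, the map $q\mapsto KJ'(q)$ is locally Lipschitz from $\Hz$ into $X\subset\Hz$. Picard's theorem gives a unique maximal solution in $\Hz$, and the integral form of \eqref{Limit} shows that it is $C^1$ in $X$. The chain rule and \eqref{Gram} give \eqref{Energy}. Thus $\norm{R(Q(t))}\le\norm{R(0)}$, and $\dot Q$ is bounded by \eqref{Lip}. The solution therefore has a limit at any finite endpoint of its interval of existence, so it is global.
\end{proof}

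\section{Approximate Fixed Points of the Limit Equation}\label{S:Fixed}

The results of this section concern sequences of functions and do not involve the dynamics. We begin with the density lemma of \cite{QPDE}, whose proof we recall.

\begin{lemma}\label{L:Dense}
The functions $\eta(x)\sigma(w\cdot x+b)$, $(w,b)\in\R^{n+1}$, span a dense subspace of $\Hz$.
\end{lemma}

\begin{proof}
By (E), the functions $h\in C^\infty(\overline\Omega)$ that vanish on $\partial\Omega$ are dense in $\Hz$. Fix such an $h$. In smooth local coordinates $(y,s)$ in which $\Omega=\{s>0\}$, we have $h(y,s)=s\int_0^1(\partial_sh)(y,\tau s)\,d\tau$, and likewise for $\eta$. Both integrals are $C^2$, and the one for $\eta$ is nonzero near $s=0$. Hence $h/\eta$ belongs to $C^2(\overline\Omega)$, and so extends to a function in $C^2(\R^n)$. Approximate it using (H) and multiply by $\eta$.
\end{proof}

Since $f$ and $g$ are bounded, (E) gives
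\begin{equation}\label{Apriori}
\norm{q}_{H^2}\le C\norm{\cL q}\le C\big(1+\norm{R(q)}\big),\qquad q\in\Hz .
\end{equation}
By Rellich's theorem, any sequence in $\Hz$ on which $J$ is bounded therefore has a subsequence converging in $H^1_0$.

\begin{lemma}\label{L:Stable}
If $q_k\in\Hz$ and $J(q_k)\to0$, then $q_k\to u$ in $H^2$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence converging in $H^1_0$ to some $q$. Along it, $\cL q_k=R(q_k)+g-f(Zq_k)$ converges in $L^2$ to $g-f(Zq)$. By (E), $q_k\to q$ in $H^2$ and $q$ solves \eqref{PDE}. Assumption \ref{A:Unique} gives $q=u$.
\end{proof}

The next theorem is the central step.

\begin{theorem}\label{T:Criterion}
Let $q_k\in\Hz$ satisfy $\sup_kJ(q_k)<\infty$ and
\[
\norm{\xi_{q_k}}_{L^2(\mu_0)}\to0,\qquad J'(q_k)q_k\to0 .
\]
Then $J(q_k)\to0$.
\end{theorem}

\begin{proof}
The hypotheses pass to subsequences, so it suffices to prove the conclusion along some subsequence. We may thus assume that $R(q_k)\rightharpoonup r$ weakly in $L^2$ and, by \eqref{Apriori}, that $q_k\to q$ in $H^1_0$. We may also assume that $Zq_k\to Zq$ almost everywhere, with $|Zq_k|$ dominated by a fixed $L^2$ function. As $f$ and $\nabla f$ are bounded and continuous, dominated convergence shows that $D_{q_k}h\to D_qh$ in $L^2$ for each $h\in\Hz$, and that
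\[
e_k:=R(q_k)-D_{q_k}q_k=f(Zq_k)-\nabla f(Zq_k)\cdot Zq_k-g
\]
converges strongly in $L^2$.

We claim that $r=0$. For every $\theta$, the first component of $\xi_{q_k}(\theta)$ satisfies
\[
\langle R(q_k),D_{q_k}\psi_1(\theta)\rangle\to\langle r,D_q\psi_1(\theta)\rangle .
\]
By Fatou's lemma the limit vanishes $\mu_0$-almost everywhere. It is a continuous function of $(w,b)$ alone, so it vanishes identically by the full support assumption. By Lemma \ref{L:Dense}, $r$ is orthogonal to $D_q\Hz$, which is all of $L^2$ by Assumption \ref{A:Onto}. This proves the claim.

Now $R(q_k)\rightharpoonup0$ while $e_k$ converges strongly, and therefore
\[
2J(q_k)=J'(q_k)q_k+\langle R(q_k),e_k\rangle\to0 .\qedhere
\]
\end{proof}

\section{Global Convergence of the Limit Network as $t\to\infty$}\label{S:Time}

It remains to find times at which Theorem \ref{T:Criterion} applies.

\begin{theorem}\label{T:Time}
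As $t\to\infty$, $J(Q(t))\to0$ and $\norm{Q(t)-u}_{H^2}\to0$.
\end{theorem}

\begin{proof}
By \eqref{Energy}, $J(Q(t))\le J(0)$ and $\alpha\int_0^\infty G(s)^2\,ds\le J(0)$. Since $1/t$ is not integrable at infinity, there are times $t_k\to\infty$ with $t_kG(t_k)^2\to0$. In particular $G(t_k)\to0$.

Apply $J'(Q(t))$ to $Q(t)=-\alpha\int_0^tKJ'(Q(s))\,ds$. By \eqref{Gram} and the Cauchy--Schwarz inequality, first in $L^2(\mu_0)$ and then in time,
\[
\big|J'(Q(t))Q(t)\big|\le\alpha\,G(t)\int_0^tG(s)\,ds\le\sqrt{\alpha J(0)}\,\sqrt t\,G(t).
\]
The right side tends to zero along $t_k$, so Theorem \ref{T:Criterion} gives $J(Q(t_k))\to0$. By monotonicity $J(Q(t))\to0$, and Lemma \ref{L:Stable} gives $Q(t)\to u$ in $H^2$.
\end{proof}

\section{Convergence to the Limit Network as $N\to\infty$}\label{S:Width}

We show that $Q^N$ solves \eqref{Limit} up to small errors in the initial condition and in the right side. The first lemma handles the initial condition.

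\begin{lemma}\label{L:Init}
Almost surely $\norm{Q^N(0)}_X\to0$. Moreover, $J^*:=\sup_NJ(Q^N(0))$ is integrable.
\end{lemma}

\begin{proof}
Choose $p>\max(n,2)$ with $p(\beta-\frac12)>1$. For $|\nu|\le3$, the derivative $\partial^\nu_x[\eta(x)c\sigma(w\cdot x+b)]$ is centered under $\mu_0$ and bounded by $C(1+|w|)^3$. The embedding $W^{3,p}\subset C^2(\overline\Omega)$ and (MZ) give
\[
\E\norm{Q^N(0)}_X^p\le C\sum_{|\nu|\le3}\int_\Omega\E|\partial_x^\nu Q^N(0,x)|^p\,dx\le CN^{-p(\beta-1/2)} .
\]
Hence $S=\sum_N\norm{Q^N(0)}_X^p$ is integrable. Its terms tend to zero almost surely, and $J^*\le C(1+\sup_N\norm{Q^N(0)}_X^2)\le C(1+S)$.
\end{proof}

The second lemma says that the parameters move too little to affect empirical averages.

\begin{lemma}\label{L:LLN}
Let $F$ be a continuous map from $\R^{n+2}$ to a Banach space $B$, with $\norm{F(\theta)}_B$ bounded by a polynomial in $|c|$ and $|w|$. Almost surely, for every $T<\infty$,
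\[
\lim_{N\to\infty}\sup_{t\le T}\norm[\Big]{\frac1N\sum_{i=1}^NF(\theta^i_t)-\E F(\Theta)}_B=0 .
\]
\end{lemma}

\begin{proof}
The range of $F$ is separable, so (M) gives the convergence at $t=0$. By \eqref{GD} and Assumption \ref{A:Clip}, $|\theta^i_t-\theta^i_0|\le CTN^{\beta+\gamma-1}$ for $t\le T$, and this bound tends to zero. Put $\omega_\delta(\theta)=\sup_{|\theta'-\theta|\le\delta}\norm{F(\theta')-F(\theta)}_B$. Almost surely, for every $\delta\in\{1,\frac12,\frac13,\dots\}$,
\[
\limsup_{N\to\infty}\,\sup_{t\le T}\frac1N\sum_{i=1}^N\norm{F(\theta^i_t)-F(\theta^i_0)}_B
\le\lim_{N\to\infty}\frac1N\sum_{i=1}^N\omega_\delta(\theta^i_0)=\E\,\omega_\delta(\Theta).
\]
The right side tends to zero with $\delta$, by dominated convergence.
\end{proof}

\begin{theorem}\label{T:Width}
Almost surely, for every $T<\infty$,
\[
\lim_{N\to\infty}\sup_{t\le T}\norm{Q^N(t)-Q(t)}_{C^2(\overline\Omega)}=0 .
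\]
\end{theorem}

\begin{proof}
By \eqref{Lip}, \eqref{Mono} and Lemma \ref{L:Init}, $\rho:=\sup_{N,t}\norm{\ell^N_t}_{X^*}\le C\sqrt{J^*}$ is finite almost surely. By Assumption \ref{A:Clip},
\[
|\phi^N(s)-s|\le|s|\,\mathbf 1_{\{|s|>N^\gamma\}}\le N^{-\gamma}s^2 .
\]
Using this in \eqref{Prelimit}, we find
\[
\norm{\dot Q^N(t)+\alpha K\ell^N_t}_X\le\alpha\rho\,\norm[\Big]{\frac1N\sum_{i=1}^N\kappa(\theta^i_t)-K}_{\rm op}+\frac{\alpha\rho^2}{N^{\gamma}}\cdot\frac1N\sum_{i=1}^Nm(\theta^i_t)^3 .
\]
Let $\varepsilon_N$ be the supremum of the right side over $t\le T$. Lemma \ref{L:LLN}, applied to $F=\kappa$ and $F=m^3$, shows that $\varepsilon_N\to0$ almost surely.

Now subtract \eqref{Limit}, and use \eqref{Lip} with $\tilde q=Q(s)$, for which $\norm{R(\tilde q)}\le\norm{R(0)}$. For $t\le T$ this gives
\[
\norm{Q^N(t)-Q(t)}_X\le\norm{Q^N(0)}_X+T\varepsilon_N+C\int_0^t\norm{Q^N(s)-Q(s)}_X\,ds .
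\]
Gronwall's inequality and Lemma \ref{L:Init} complete the proof.
\end{proof}

\section{Global Convergence of the Finite Network as $N,t\to\infty$}\label{S:Finite}

By \eqref{Mono}, a small objective value stays small once it has been reached. This lets us combine Theorems \ref{T:Time} and \ref{T:Width} with no relation between $N$ and $t$.

\begin{theorem}\label{T:Finite}
Almost surely, $J(Q^N(t))\to0$ and $\norm{Q^N(t)-u}_{H^2}\to0$ as $\min(N,t)\to\infty$. Moreover, for every $\epsilon>0$ there are $t_0$ and $N_0$ such that
\begin{equation}\label{Uniform}
\E\big[J(Q^N(t))\big]\le\epsilon\qquad\text{for all }t\ge t_0\text{ and }N\ge N_0 .
\end{equation}
In particular,
\[
\lim_{N\to\infty}\lim_{t\to\infty}\E\big[J(Q^N(t))\big]=\lim_{t\to\infty}\lim_{N\to\infty}\E\big[J(Q^N(t))\big]=0 .
\]
\end{theorem}

\begin{proof}
Work on the event of probability one given by Theorem \ref{T:Width}, and let $N_k\to\infty$ and $t_k\to\infty$ be arbitrary. For each $T$, \eqref{Mono} and the continuity of $J$ on $X$ give
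\[
\limsup_{k\to\infty}J(Q^{N_k}(t_k))\le\lim_{k\to\infty}J(Q^{N_k}(T))=J(Q(T)).
\]
Letting $T\to\infty$ and using Theorem \ref{T:Time}, we obtain $J(Q^{N_k}(t_k))\to0$. Lemma \ref{L:Stable} then gives $Q^{N_k}(t_k)\to u$ in $H^2$.

Since $0\le J(Q^N(t))\le J^*$ and $J^*$ is integrable, the expectations also tend to zero along every such pair of sequences. This is \eqref{Uniform}. The inner limits in the last assertion exist, by \eqref{Mono} and by Theorem \ref{T:Width} with dominated convergence respectively, so both iterated limits are zero.
\end{proof}

\end{document}
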